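\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{An Upper Bound Theorem for Projection onto the One-Norm Ball\\
with Application to Quasi-Newton Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van den Berg showed that a line projects onto at most $4n-1$ faces of a
weighted one-norm ball in $\R^n$. We ask how many faces an affine subspace
of dimension $k$ can reach, and prove the bound
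$2\sum_{j=k,k-2,\ldots}2^j\binom nj-1$. The bound is sharp up to
$\mathcal{O}(n^{k-2})$. For planes it equals $(2n-1)^2$ and exceeds the true
maximum by at most two. With $k=r+1$ it also limits the number of segments
of a projection arc in a diagonal-plus-rank-$r$ metric, such as those used
in limited-memory quasi-Newton methods. For each fixed $r$ we construct arcs
that attain a fraction $1-o(1)$ of the bound. A single line in such a metric
can thus reach asymptotically as many faces as any $(r+1)$-dimensional
subspace can in the Euclidean metric.
\end{abstract}

\section{Introduction}

In this paper we count the faces of the weighted one-norm ball
\[
\cC=\{x\in\R^n\mid \norm{x}_{w,1}\le\tau\},\qquad
\norm{x}_{w,1}=\sum_i w_i|x_i|,
\]
that can be reached by projecting an affine subspace, or flat, onto it. The
question comes from the hybrid quasi-Newton projected-gradient method of van
den Berg~\cite{Berg}. One of the line searches considered for that method
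minimizes a quadratic along the entire projection arc $\cP(\bar x+\alpha d)$.
The arc has one linear segment for each face it visits, and it is shown
in~\cite{Berg} that the maximum number of segments is exactly $4n-1$.

The hybrid method has more information at hand than a single direction. It
has both a gradient and a quasi-Newton direction, and could search the
projection of the plane they span. More generally, a search over $k$
directions splits into one convex quadratic problem for each face onto which
the corresponding flat projects. We show that the number of these faces is
at most
\begin{equation}\label{Eq:M}
M(n,k):=2\sum_{j=k,\,k-2,\,\ldots}2^j\binom nj-1,
\end{equation}
where $j\ge0$. Note that $M(n,1)=4n-1$ and $M(n,2)=(2n-1)^2$, and that
$M(n,n)=3^n$ is the total number of faces. We give constructions that match
the two leading coefficients of this polynomial in $n$, and that miss the
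bound by only two faces when $k=2$.

A second way to use quasi-Newton information is to project in the metric of
the Hessian approximation~\cite{BFO,SBFM}, which for limited-memory methods
is a diagonal matrix plus a correction of some rank $r$. The resulting arc
lies in the Euclidean projection of a flat of dimension $r+1$, and therefore
has at most $M(n,r+1)$ segments. The arc is only a curve and can never return
to a face it has left, so one might expect it to miss most of these faces.
We show that it need not: the bound is asymptotically attained, leading
constant included.

Earlier counts of this kind concern a single parameter. Gupta, Mortagy, and
Pokutta~\cite{GMP} give linear bounds for Euclidean projection arcs on the
simplex and the cube. For unrestricted quadratic forms, solution paths can
have exponentially many segments~\cite{GJM}, and Mairal and Yu~\cite{MY} show
that the worst case for the Lasso path is exactly $(3^n+1)/2$. With several
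parameters, the pieces we count are the critical regions of a multiparametric
quadratic program~\cite{BMDP}. We are not aware of earlier sharp bounds on
their number for the one-norm ball.

\subsection{Paper outline}

Section~\ref{Sec:Background} collects the facts we need about projections
and the Euler characteristic. In Section~\ref{Sec:Flat} we derive an identity
for the number of faces reached by a flat, and obtain from it the upper bound
and the constructions. Section~\ref{Sec:Arcs} treats quasi-Newton arcs, with
the main construction deferred to Appendix~\ref{App:Path}. We close in
Section~\ref{Sec:Conclusions} with the questions that remain open.

\subsection{Notations and definitions}

The weights $w_i$ and the radius $\tau$ are positive. Faces are nonempty, and
$\cC$ counts as a face of itself. A set \emph{visits} a face if it meets its
relative interior. The relative interior of a proper face consists of all
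boundary points with a given sign vector. We write $[t]_+=\max\{t,0\}$ and
$\soft(t,w)=\mathrm{sign}(t)[\,|t|-w]_+$. For a symmetric positive definite
matrix $B$ we let
\[
\cP_B(v):=\mathop{\mathrm{argmin}}_{x\in\cC}\ (x-v)^TB(x-v),\qquad \cP:=\cP_I.
\]
Finally, $\phi(n,k)$ denotes the largest number of faces visited by
$\cP(\mathcal{A})$, over all weights, radii, and $k$-dimensional flats
$\mathcal{A}\subseteq\R^n$.

\section{Background}\label{Sec:Background}

\subsection{Projection onto the weighted one-norm ball}

A point $x\in\cC$ equals $\cP_B(v)$ if and only if there is a $\lambda\ge0$
such that
\begin{equation}\label{Eq:KKT}
B(v-x)\in\lambda\,\partial\norm{x}_{w,1}\qquad\mbox{and}\qquad
\lambda(\tau-\norm{x}_{w,1})=0.
\end{equation}
For $B=I$ the first condition reads $x_i=\soft(v_i,\lambda w_i)$. The points
that project into the relative interior of a face $\cF$ with normal cone
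$\mathcal{N}$ form the convex set $\mathrm{relint}(\cF)+B^{-1}\mathcal{N}$, on
which $\cP_B$ is affine. An arc $\cP_B(\bar x+\alpha d)$ therefore spends a
single interval of $\alpha$ in each face it visits. As in~\cite{Berg}, we
count one segment for each such face, even if the arc is constant there.

\subsection{The Euler characteristic}

There is a finitely additive function $\chi$ on finite unions of relatively
open convex polyhedra that takes the value $(-1)^d$ on each nonempty
relatively open convex polyhedron of dimension $d$. By Euler's relation, a
nonempty closed convex polyhedron that contains no line has $\chi=1$ if it is
bounded, and $\chi=0$ otherwise; see \cite[Chapter~8]{Gru} and~\cite{Law}. We
use $\chi$ to count cells by inclusion--exclusion, in the manner of
Zaslavsky~\cite{Zas}.

\section{Projection of a flat}\label{Sec:Flat}

In this section we prove the following result.

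\begin{theorem}\label{Thm:Flat}
For all $1\le k\le n$ we have $\phi(n,k)\le M(n,k)$. Moreover,
\begin{enumerate}
\item[(a)] $\phi(n,k)+1\ge\big(1-\frac{k}{2n}\big)\big(M(n,k)+1\big)$;
\item[(b)] $\phi(n,k)=M(n,k)-\mathcal{O}(n^{k-2})$ for each fixed $k\ge2$;
\item[(c)] for $n\ge3$, $\phi(n,2)$ is either $(2n-1)^2-2$ or $(2n-1)^2$, and
$\phi(3,2)=23$.
\end{enumerate}
\end{theorem}

\subsection{Counting the faces}

Parameterize the flat by an affine map $v(a)$, $a\in\R^k$, and put
$\ell_i=v_i/w_i$. The weighted one-norm of $v(a)$ after thresholding at level
$\lambda$ is the convex function
\[
G(a,\lambda):=\sum_i w_i^2\,\big[\,|\ell_i(a)|-\lambda\big]_+ .
\]
The proper faces visited are given by the sign vectors of
$(\soft(\ell_i(a),\lambda))_i$ at the points with $\lambda\ge0$ and $G=\tau$.
In the half space $\lambda\ge0$, the function $G$ is affine on each cell, of
any dimension, of the arrangement $\cH$ formed by the hyperplanes
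$\lambda=0$ and $\lambda=\pm\ell_i(a)$.

A \emph{signed set} $T$ is a set of pairs $(i,\sigma)$ with distinct indices
$i$ and $\sigma=\pm1$. We define
\[
\cL_T:=\{(a,\lambda)\mid \sigma\ell_i(a)=\lambda\mbox{ for all }(i,\sigma)\in T\},
\qquad
\cK_T:=\cL_T\cap\{\lambda\ge0,\ G\le\tau\},
\]
and say that $T$ is \emph{attained} if $\cK_T\ne\emptyset$. The part of the
flat inside $\cC$ corresponds to $\cZ:=\{a\mid G(a,0)\le\tau\}$. For an index
set $J$ we let $\cZ_J:=\{a\in\cZ\mid \ell_i(a)=0\mbox{ for all }i\in J\}$.

We say that the data are in \emph{general position} if
\begin{enumerate}
\item[(i)] any $k$ of the gradients $\nabla\ell_i$ are linearly independent,
no $k+1$ of the $\ell_i$ have a common zero, and the normals
$(\sigma\nabla\ell_i,-1)$ of any signed set of size $k+1$ are linearly
independent;
\item[(ii)] $G(\cdot,0)$ takes distinct values at the \emph{corners}, by which
we mean the common zeros of $k$ of the functions $\ell_i$;
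\item[(iii)] $G\ne\tau$ at all vertices of $\cH$.
\end{enumerate}
These conditions can be met in turn by arbitrarily small changes to the
$\ell_i$, to the weights (keeping the $\ell_i$ fixed), and to $\tau$. For
(ii), note that the difference between the values at two corners is a nonzero
linear function of $(w_i^2)_i$.

\begin{lemma}\label{Lem:Count}
In general position the number of faces visited is $2h-1-e$. Here $h$ is the
number of attained signed sets with size in $\{k,k-2,\ldots\}$, while $e=0$ if
$\cZ=\emptyset$, and otherwise
\begin{equation}\label{Eq:Excess}
e=-1+\sum_{J:\ \cZ_J\ne\emptyset}(-1)^{k-|J|}\,2^{|J|}.
\end{equation}
The number $e$ is even and nonnegative, and it is zero if and only if $\cZ$
contains at most one corner.
\end{lemma}

\begin{proof}
By (i), no closed cell of $\cH$ contains a line. Any minimum or maximum of $G$
over a closed cell in $\lambda\ge0$ is therefore taken at a vertex, and by
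(iii) it differs from $\tau$. We use this fact repeatedly. It shows first that
the interior of $\cC$ is visited if and only if $\cZ\ne\emptyset$.

Let $\cS:=\{\lambda>0,\ G=\tau\}$. If $\lambda\ge0$ and $G(a,\lambda)=\tau$,
then for small $\epsilon>0$ the point $(a,\lambda+\epsilon)$ lies in an open
cell with the same sign vector. On the closure of this cell $G$ takes the
value $\tau$, and hence values on both sides of $\tau$, so the cell meets
$\cS$. Distinct open cells in $\lambda>0$ have distinct sign vectors. The
number $N$ of proper faces visited is thus the number of open cells that meet
$\cS$.

For a relatively open cell $c$ that meets $\cS$, let $T(c)$ be the signed set
of the hyperplanes containing it. The cell is not a vertex, so $|T(c)|\le k$.
Because $G$ is not constant on $c$, the set $c\cap\cS$ is a relatively open
convex polyhedron of dimension $k-|T(c)|$. Consequently,
\begin{equation}\label{Eq:InclExcl}
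\sum_{|T|\le k}(-1)^{k-|T|}\chi(\cS\cap\cL_T)
=\sum_c(-1)^{|T(c)|}\sum_{T\subseteq T(c)}(-1)^{|T|}=N .
\end{equation}
Only attained sets contribute on the left. Let $T$ be attained, with index set
$J$, and let $d=k-|T|$. The polyhedron $\cK_T$ is the disjoint union of
$\cS\cap\cL_T$, the possibly empty polytope $\cZ_J\times\{0\}$, and
$\cL_T\cap\{\lambda>0,\ G<\tau\}$. The last set is nonempty, since the minimum
of $G$ over $\cK_T$ is below $\tau$ and $\lambda$ is not constant on $\cL_T$.
It is relatively open and convex, of dimension $d+1$. It follows that
\begin{equation}\label{Eq:Chi}
(-1)^d\chi(\cS\cap\cL_T)=\big(1+(-1)^d\big)-(-1)^du_T-(-1)^dz_T,
\end{equation}
where $u_T$ and $z_T$ are the indicators of $\cK_T$ being unbounded and of
$\cZ_J$ being nonempty. We sum the three terms over all attained $T$.

The first term sums to $2h$. For the second, consider the polytope
$\mathcal{Q}=\{a\mid |\nabla\ell_i^Ta|\le1\mbox{ for all }i\}$. By (i), at most
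$k$ of its inequalities are tight at any point, and these are independent.
Its faces therefore correspond one-to-one to the signed sets that are tight
somewhere on $\mathcal{Q}$, and the face of $T$ has dimension $d$. Every
nonzero recession direction of $\cK_T$ is a positive multiple of $(a,1)$ with
$a$ in the face of $T$. Conversely, take $a$ in the relative interior of that
face. Moving far enough along $(a,1)$ from any point of $\cL_T$ gives $G=0$,
so $\cK_T$ is unbounded. Euler's relation for $\mathcal{Q}$ now gives
$\sum_T(-1)^du_T=1$. Finally, each $J$ has $2^{|J|}$ choices of signs, so
$\sum_T(-1)^dz_T$ is the sum in \eqref{Eq:Excess}. Adding the interior face
when $\cZ\ne\emptyset$, we obtain $2h-1-e$.

It remains to evaluate $e$ when $\cZ\ne\emptyset$. Identify each corner with
its set $V$ of $k$ indices. For $|J|\le k$, the minimizers of $G(\cdot,0)$
subject to $\ell_i=0$, $i\in J$, form a polytope whose vertices are corners.
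By (ii) this is a single corner $V(J)\supseteq J$, and $\cZ_J$ is nonempty
exactly when $V(J)$ lies in $\cZ$. Near a corner $V$ we can use the $\ell_i$,
$i\in V$, as coordinates and write
\[
G(\cdot,0)=\mathrm{const}+\sum_{i\in V}\big(w_i^2|\ell_i|+c_i\ell_i\big).
\]
By convexity, $V(J)=V$ if and only if $R\subseteq J\subseteq V$, where
$R=\{i\in V\mid |c_i|>w_i^2\}$. A corner in $\cZ$ thus contributes
$2^{|R|}(2-1)^{k-|R|}=2^{|R|}$ to the sum in \eqref{Eq:Excess}. This equals one
for the global minimizer $V(\emptyset)$, and is positive and even for every
other corner.
\end{proof}

\subsection{Upper bound}

Take any flat, and select a point $a$ for each face visited. If we decrease
$\tau$ slightly, the point selected for the interior stays in the interior.
At the other points the threshold $\lambda$ increases slightly. Their sign
vectors do not change, and now $\lambda>0$ and $|\ell_i(a)|\ne\lambda$ for all
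$i$. All these faces are then still visited after a sufficiently small
perturbation into general position.

The maximum $\phi(n,k)$ is therefore attained in general position. There are
$2^j\binom nj$ signed sets of size $j$, so Lemma~\ref{Lem:Count} shows that
$\phi(n,k)$ is odd and at most $M(n,k)$.

\subsection{Constructions}\label{Sec:Constructions}

According to Lemma~\ref{Lem:Count} we should attain many signed sets while
keeping the corners out of $\cZ$. We use a few \emph{heavy} coordinates, whose
contribution to $G$ we denote by $G_0$. The remaining \emph{light} coordinates
have fixed affine functions $v_i$ and a small common weight $\epsilon$.
Suppose that for a signed set $T$ the equations
\begin{equation}\label{Eq:Light}
\sigma\ell_i(a)=\lambda\quad(i\mbox{ heavy}),\qquad
v_i(a)=0\quad(i\mbox{ light}),\qquad (i,\sigma)\in T,
\end{equation}
are linearly independent and have a solution with $\lambda>0$ and $G_0<\tau$.
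Then $T$ is attained for small $\epsilon$. Indeed, the light equations of
$\cL_T$ are $v_i(a)=\sigma\epsilon\lambda$, which is a small perturbation of
\eqref{Eq:Light}, and each light coordinate adds at most $\epsilon|v_i(a)|$ to
$G$.

For the same reason, $T$ stays attained under a final perturbation into
general position. The gradients will always span $\R^k$, so $G(\cdot,0)$ is
coercive, and an empty $\cZ_J$ stays empty under this perturbation.

\paragraph{One heavy coordinate.}
Part (a) is trivial for $k=n$, so let $k<n$. Take $\ell_1=1$, $w_1=1$,
$\tau=1/2$, and generic light functions. Then $\cZ=\emptyset$. If $|T|\le k$
and $T$ does not contain $(1,-1)$, then \eqref{Eq:Light} has a solution with
$\lambda=1$ and $G_0=0$. The signed sets of size $j$ that contain $(1,-1)$ form
a fraction $j/(2n)$ of the total, and (a) follows.

\paragraph{Three heavy coordinates.}
To do better we need heavy coordinates that take both signs. Let $n\ge k+3$ and
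\[
\ell_1=4(1+a_1),\quad \ell_2=a_1,\quad \ell_3=3(1-a_1),\qquad
(w_1^2,w_2^2,w_3^2)=(1,2,2),\qquad \tau=19/2 .
\]
Since $G_0(a,0)\ge\ell_1+2\ell_2+2\ell_3=10$, we have $\cZ=\emptyset$. Each of
the six equations $\pm\ell_i=\lambda$ holds at one of the following points,
all of which have $G_0<\tau$:
\begin{equation}\label{Eq:Points}
\begin{array}{rr|rrr|r}
a_1&\lambda&\ell_1&\ell_2&\ell_3&G_0\\ \hline
3/4&3/4&7&3/4&3/4&25/4\\
-4/5&4/5&4/5&-4/5&27/5&46/5\\
3/2&3/2&10&3/2&-3/2&17/2\\
-7&24&-24&-7&24&0
\end{array}
\end{equation}
Choose generic light functions and let $|T|\le k$. If $T$ has no heavy index,
we solve \eqref{Eq:Light} for $a$ and take $\lambda$ large. If it has one, we
take $a_1$ and $\lambda$ from \eqref{Eq:Points} and solve the at most $k-1$
light equations for $a_2,\ldots,a_k$. Only $\mathcal{O}(n^{k-2})$ signed sets of
size at most $k$ have two or more heavy indices, which proves (b).

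These two constructions give flats that miss $\cC$, but this is not essential.
Raising $\tau$ to just above the minimum of $G(\cdot,0)$ keeps all attained
sets and leaves $e=0$. The same bounds therefore hold for flats through a
feasible point.

\paragraph{Planes.}
For $k=2$ we keep $\tau=19/2$ and take
\[
\ell_1=4(a_2+a_1),\quad \ell_2=a_1+\tfrac1{10}(1-a_2),\quad \ell_3=3(a_2-a_1),
\qquad (w_1^2,w_2^2,w_3^2)=(1,100,2).
\]
At the corners $\{1,2\}$, $\{2,3\}$, and $\{1,3\}$, the values of $G_0(\cdot,0)$
are $12/11$, $8/9$, and $10$. The signed sets on the first two are thus
attained with a small $\lambda$. For those on $\{1,3\}$ we take $\lambda=1$,
which gives $|a_1|,|a_2|\le7/24$, and hence $|\ell_2|<1$ and $G_0=0$.

On the line $a_2=1$ we recover the previous functions $\ell_i$, so
$G_0(\cdot,0)\ge10$ there. The values in \eqref{Eq:Points} are unchanged,
because $|\ell_2|\le\lambda$ in each row. Let $v_i=a_2-1+\delta(ia_1+i^2)$ for
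$i\ge4$, with $\delta>0$ small. The lines $v_i=0$ miss the compact set
$\{G_0(\cdot,0)\le\tau\}$. They cross each other, so all light pairs are
attained. Mixed pairs are attained near the points in \eqref{Eq:Points}. Hence
all signed sets of size at most two are attained. The set $\cZ_J$ is nonempty
exactly when $J$ is contained in $\{1,2\}$ or $\{2,3\}$, so $e=-1+1-6+8=2$.
The plane visits $M(n,2)-2$ faces, and since $\phi(n,2)$ is odd, the first
claim in (c) follows.

For the second claim, consider a plane in general position with $n=3$. After
sign changes we have $c_1\ell_1+c_2\ell_2+c_3\ell_3=1$ with all $c_i>0$. To
visit $25$ faces, all signed pairs must be attained and at least two corners
must lie outside $\cZ$. Let $\{i,j\}$ be such a corner and $l$ the third index.
Along the ray $\ell_i=\ell_j=-\lambda$ we have
\[
G=(w_l^2/c_l)\,[1+(c_i+c_j-c_l)\lambda]_+,
\]
which can fall to $\tau$ only if $c_l>c_i+c_j$. This cannot hold for two
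different $l$. Hence $\phi(3,2)=23$, and the proof of Theorem~\ref{Thm:Flat} is
complete.

\subsection{The simplex}

For the simplex there is no term $e$, and the same argument gives an exact
answer.

\begin{theorem}
Let $1\le k<n$. For any weights, the maximum number of faces of
$\{x\ge0\mid w^Tx=\tau\}$ visited by the projection of a $k$-dimensional flat is
$2\sum_{j=k,k-2,\ldots}\binom nj-1$.
\end{theorem}

\begin{proof}
The projection is now $x_i=[v_i-\lambda w_i]_+$ with $\lambda\in\R$. We repeat
the proofs of Lemma~\ref{Lem:Count} and of the upper bound with
$G=\sum_iw_i^2[\ell_i-\lambda]_+$, using only positive signs and dropping the
hyperplane $\lambda=0$ and all restrictions on $\lambda$. As $n\ge k+1$, the
closed cells still contain no line. The term $z_T$ disappears from
\eqref{Eq:Chi}. The role of $\mathcal{Q}$ is taken by a bounded cross section
of the pointed cone
$\{(a,\lambda)\mid\nabla\ell_i^Ta\le\lambda\mbox{ for all }i\}$, which is again a
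simple $k$-polytope. The count is therefore $2h-1$. For any flat satisfying
(i), all sets of size at most $k$ are attained once $\tau$ is large, and
scaling the flat transfers the example to any $\tau$.
\end{proof}

\section{Application to quasi-Newton arcs}\label{Sec:Arcs}

We now consider arcs $p(\alpha)=\cP_B(\bar x+\alpha d)$ for a positive definite
$B=D+E$, where $D$ is a positive diagonal matrix and $E$ has rank at most
$r<n$. An L-BFGS matrix with a diagonal initial matrix has this form, with $r$
equal to twice the number of stored pairs.

\subsection{Upper bound}

\begin{theorem}\label{Thm:ArcUpper}
The arc $p(\alpha)$, $\alpha\in\R$, has at most $M(n,r+1)$ segments. If
$\bar x=0$, the part with $\alpha\ge0$ has at most
$1+\sum_{j=1}^{r+1}2^{j-1}\binom nj$ segments.
\end{theorem}

\begin{proof}
Scaling the variables by $D^{1/2}$ changes only the weights, so we may assume
that $D=I$. By \eqref{Eq:KKT}, $p=\cP_B(v)$ implies
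$p=\cP(p+B(v-p))=\cP(Bv-Ep)$. This is the reduction used by Becker, Fadili, and
Ochs \cite[Theorem~3.4]{BFO}. The arc thus lies in the Euclidean projection of
$B\bar x+\mathrm{span}(Bd)+\mathrm{range}(E)$, which is contained in a flat of
dimension $k=r+1$, and Theorem~\ref{Thm:Flat} applies.

If $\bar x=0$ we can take the $\ell_i$ to be linear. The sign vector at
$(a,\lambda)$ is then that at $(a/(\lambda+\epsilon),1)$ for small $\epsilon>0$.
Distinct faces thus give distinct open cells of the arrangement $\ell_i=\pm1$
in $\R^k$, with the central cell assigned to the interior of $\cC$. The maximum
number $c(n,k)$ of such cells for $n$ pairs of parallel hyperplanes satisfies
$c(n,k)\le c(n-1,k)+2c(n-1,k-1)$, so $c(n,k)\le\sum_{j\le k}2^j\binom nj$.
Finally, $p(-\alpha)=-p(\alpha)$, and no proper face is visited for both signs
of $\alpha$, since $p(0)=0$. Each half of the arc therefore accounts for half
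of the proper faces visited.
\end{proof}

The first bound is exact for $r=0$ by~\cite{Berg}. It is also exact for
$r=n-1$, where $B$ is arbitrary. Indeed, under the rescaling used below, the
example of Mairal and Yu~\cite{MY} gives a line through the origin that visits
all $3^n$ faces.

\subsection{Arcs that nearly attain the bound}

\begin{theorem}\label{Thm:ArcLower}
Fix $r\ge1$. As $n\to\infty$, both bounds in Theorem~\ref{Thm:ArcUpper} are
attained up to a factor $1-o(1)$, with $B=I+UU^T$, $U\in\R^{n\times r}$, and
suitable weights. The maximum numbers of segments are therefore
\[
(1+o(1))\,\frac{2^{r+2}}{(r+1)!}\,n^{r+1}\qquad\mbox{and}\qquad
(1+o(1))\,\frac{2^{r}}{(r+1)!}\,n^{r+1}
\]
for lines and for half lines from the origin, respectively. This remains true
if we count only segments whose $\alpha$-intervals have positive length.
\end{theorem}

\begin{proof}
Consider the penalized path
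\begin{equation}\label{Eq:Path}
z(t):=\mathop{\mathrm{argmin}}_z\ \tfrac12z^TBz-t\,c^Tz+\norm{z}_{w,1},
\end{equation}
and suppose that it takes $N$ distinct nonzero sign vectors on bounded open
intervals of $t>0$. The path is odd, it vanishes at $t=0$, and by the
optimality conditions each sign vector occupies an interval. It therefore
takes $N$ further sign vectors for $t<0$.

For any $\lambda>0$, the point $x=\lambda z(t)$ satisfies the first condition in
\eqref{Eq:KKT} for $v=\alpha B^{-1}c$ with $\alpha=\lambda t$. This rescaling is
standard; see, for example,~\cite{SH}. Taking
$\lambda=\tau/\norm{z(t)}_{w,1}$ shows that the half line from the origin along
$B^{-1}c$ visits $N$ proper faces.

With one more coordinate we can traverse the path twice. Choose $\tau$ so large
that $\zeta:=\norm{z(t)}_{w,1}/\tau<1/2$ on all $2N$ intervals. Add a coordinate
$x_0$ with weight $\sqrt\tau$, and use the metric $\mathrm{diag}(1,B)$ with
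$\bar x=(2\sqrt\tau,0)$ and $d=(0,B^{-1}c)$. By \eqref{Eq:KKT},
\[
p(\lambda t)=\big(\sqrt\tau\,[2-\lambda]_+,\ \lambda z(t)\big)
\qquad\mbox{whenever}\qquad [2-\lambda]_++\lambda\zeta=1 .
\]
This equation has the solutions $\lambda=1/(1-\zeta)<2$ and $\lambda=1/\zeta>2$.
The first gives $x_0>0$ and the second $x_0=0$, so the line visits $4N$ faces.

In each case $\alpha$ depends continuously on $t$. The dependence is also
injective, since $\alpha$ determines $p\ne0$, hence $\lambda$, and hence $t$.
Each of these faces therefore occupies an interval of positive length. The
theorem now follows from Lemma~\ref{Lem:Path}.
\end{proof}

We prove the required lemma in Appendix~\ref{App:Path}.

\begin{lemma}\label{Lem:Path}
Fix $r\ge1$. There exist $w$, $c$, and $U\in\R^{n\times r}$ such that the path
\eqref{Eq:Path} with $B=I+UU^T$ takes $(1-o(1))\,2^r\binom{n}{r+1}$ distinct
nonzero sign vectors on open intervals of $t>0$.
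\end{lemma}

\section{Conclusions}\label{Sec:Conclusions}

We have shown that the bound $4n-1$ for projection arcs is the case $k=1$ of
the bound \eqref{Eq:M} for flats. It follows from an identity for the number of
faces visited, which also yields nearly extremal examples and the exact
maximum for the simplex. The same quantity gives the asymptotic worst case for
projection arcs in limited-memory metrics. To leading order, one unit of rank
in the metric costs as much as one more search direction.

Some questions remain open. We have not determined $\phi(n,k)$ exactly in
general, and for planes with $n\ge4$ two values are still possible. Our
constructions for the ball use unequal weights, and the maximum for unit
weights may be smaller. Finally, the arcs in Theorem~\ref{Thm:ArcLower} use a
positive semidefinite correction. The upper bound also covers the indefinite
corrections of L-BFGS, but we do not know whether its constant is sharp for
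those.

\appendix

\section{Proof of Lemma~\ref{Lem:Path}}\label{App:Path}

We describe each coordinate by a \emph{term} $(L_i,w_i)$, consisting of a linear
form $L_i(t,y)=c_it-u_i^Ty$ on $\R\times\R^r$ and a weight $w_i>0$. Here $u_i^T$
is the $i$-th row of $U$, so that any list of terms defines an instance. Let
\[
\Psi(t,y):=\tfrac12\norm{y}_2^2+\tfrac12\sum_i\big[\,|L_i(t,y)|-w_i\big]_+^2,
\qquad z_i:=\soft(L_i(t,y),w_i).
\]
Then $\nabla_y\Psi=y-U^Tz$. If this gradient vanishes, $z$ satisfies the
optimality conditions of \eqref{Eq:Path} and equals $z(t)$. We call such a point
$(t,y)$ a \emph{witness} if $t>0$ and $|L_i|\ne w_i$ for all $i$. By continuity
of $z(t)$, the sign vector at a witness persists on an open interval. It thus
suffices to find many witnesses with distinct nonzero sign vectors.

We use bundles of nearly equal terms, as in the appendix of~\cite{Berg}, and
widely separated scales, as in~\cite{MY}. Chaining zigzag functions to multiply
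the number of pieces is a familiar device for rectifier networks~\cite{MPCB}.
A single chain, however, combines each coordinate only with those in the other
links, and loses a constant factor. To avoid this we divide the coordinates
into many levels, and let every choice of $k:=r+1$ levels form chains, each at
its own time. The proof has five steps:
\begin{description}
\item[Step 1.] Define the bundles, and the sites at which they form a chain;
\item[Step 2.] Show that the sites occur at different times and that no other
bundles interfere;
\item[Step 3.] Show that a site contains many witnesses if the affine part of
$\nabla_y\Psi$ there has a prescribed form;
\item[Step 4.] Add a bounded number of terms that produce this form at all
sites;
\item[Step 5.] Count the witnesses.
\end{description}

\paragraph{Step 1 -- bundles and sites}
Fix an integer $K\ge\max\{5,k\}$ and vectors $b_1,\ldots,b_K\in\R^r$, any $r$ of
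which are linearly independent. Let $C_j=K^{K-j}$, let $m$ be a multiple of
$C_1$, and put
\[
m_j=m/C_j,\qquad \theta_j=\epsilon^{\,j},\qquad W_j=\epsilon^{-3^jK},
\qquad j=1,\ldots,K .
\]
In Steps 2 and 3, asymptotic notation refers to $\epsilon\to0$ with $K$ and $m$
fixed.

The \emph{slopes} of level $j$ are the integers in $(C_j,2C_j]$. Different
levels have no slope in common. For each slope $s$ of level $j$ we create a
bundle of $m_j$ terms
\[
L=W_js\,t+b_j^Ty-\theta_j(i+s/C_j)\,t,\qquad w=W_j,\qquad i=1,\ldots,m_j .
\]
Each level has $m$ terms. Let $\Psi_0$ be the function $\Psi$ for these $Km$
terms.

A \emph{site} consists of levels $j_1<\cdots<j_k$ and a slope $s_q$ of each level
$j_q$, such that $s_q-2s_k$ is also a slope of level $j_q$ for all $q\le r$. The
number $R$ of sites depends only on $K$ and $r$. For a given site we write
$s=s_k$, and use the subscript $(q)$ in place of $j_q$. The functions
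\[
X_q=b_{(q)}^Ty+W_{(q)}(s_q/s-1)\quad(q\le r),\qquad
X_k=b_{(k)}^Ty+W_{(k)}(st-1)
\]
are affine coordinates on $\R\times\R^r$. The \emph{box} of the site is the set
on which $|X_q|\le1$ for all $q$.

\paragraph{Step 2 -- separating the sites}
Let $b_1^*,\ldots,b_r^*$ be the basis dual to $b_{(1)},\ldots,b_{(r)}$. By the
choice of the vectors, $b_j^Tb_q^*\ne0$ whenever $j\notin\{j_1,\ldots,j_r\}$. On
the box we have
\begin{equation}\label{Eq:Box}
y=\sum_{q\le r}(1-s_q/s)\,W_{(q)}b_q^*+\mathcal{O}(1),\qquad
W_{(k)}(st-1)=-b_{(k)}^Ty+\mathcal{O}(1),
\end{equation}
and all coefficients $1-s_q/s$ are nonzero. Since $W_{(k)}\ge W_{(r)}^3$, it
follows that
\begin{equation}\label{Eq:Time}
W_{(r)}(t-1/s)=\mathcal{O}(1/W_{(r)})=o(\theta_K).
\end{equation}

For small $\epsilon$, the boxes of different sites occupy disjoint intervals of
$t>0$. This is clear from \eqref{Eq:Time} if the sites have different $s$. If
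they have the same $s$, they also have the same $j_k$. By \eqref{Eq:Box},
$W_{(k)}(st-1)$ is then within $\mathcal{O}(1)$ of a fixed linear combination of
$W_{(1)},\ldots,W_{(r)}$ with nonzero coefficients. Different levels, or the same
levels with different slopes, give different combinations, whose difference
tends to $\pm\infty$.

Next consider a term of level $j$ and slope $s'$. On the box we have
$L/w=s'/s+b_j^Ty/W_j+o(1)$, so that, uniformly,
\[
L/w\ \to\ \begin{cases}
s'/s&\mbox{if } j>j_r,\\
1+(s'-s_q)/s&\mbox{if } j=j_q\mbox{ with }q\le r,\\
\pm\infty&\mbox{otherwise.}
\end{cases}
\]
The limit is $1$ only for the bundles $s_1,\ldots,s_k$, and $-1$ only for the
bundles $s_q-2s$ with $q\le r$. Every other term has $|L|\ne w$ throughout the
box, and its value $\soft(L,w)$ is affine there.

\paragraph{Step 3 -- the witnesses at a site}
Write $X_q=\theta_{(q)}v_q/s$ and let $v$ range over a fixed bounded set, which
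for small $\epsilon$ lies inside the box. For a given $q$ let
$\omega_i=i+s_q/C_{(q)}$. By \eqref{Eq:Time}, the $i$-th term of bundle $s_q$
satisfies
\[
L-w=(\theta_{(q)}/s)\,\big(v_q-\omega_i+o(1)\big).
\]
For $q\le r$, the $i$-th term of bundle $s_q-2s$ satisfies
\[
L+w=(\theta_{(q)}/s)\,\big(v_q-\omega_i+\delta+o(1)\big),\qquad
\delta:=2s/C_{(q)}\le4/K<1 .
\]
The values $\soft(L,w)$ of these two bundles therefore add up to
$(\theta_{(q)}/s)(g_q(v_q)+o(1))$, where
\[
g_q(v_q)=\sum_{i=1}^{m_{(q)}}\big([v_q-\omega_i]_+-[\omega_i-\delta-v_q]_+\big).
\]
The break points of $g_q$ delimit $2m_{(q)}-1$ bounded intervals. Their lengths
alternate between $\delta$ and $1-\delta$, and the slopes on them between
$m_{(q)}-1$ and $m_{(q)}$. From the midpoint of one interval to that of the next,
$v_q$ increases by $1/2$ and $g_q$ by $(m_{(q)}-\delta)/2$. Hence $g_q$ is the sum
of an affine function with slope $m_{(q)}-\delta$ and a zigzag function
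$\tilde g_q$, which vanishes with nonzero slope at each midpoint.

Collecting all affine contributions, we can write on the box
\begin{equation}\label{Eq:Gradient}
\nabla_y\Psi_0=A(t,y)+\sum_{q=1}^k f_q\,b_{(q)} .
\end{equation}
Here $A$ is affine, and its Jacobian in $y$ is $I+\sum_jn_jb_jb_j^T$ with
$0\le n_j\le m$. The $f_q$ are continuous and satisfy
\[
f_q=(\theta_{(q)}/s)\big(\tilde g_q(v_q)+o(1)\big)\quad(q\le r),\qquad
f_k=\mathcal{O}(\theta_{(k)}).
\]

Fix a linear dependence $\sum_{q=1}^k\nu_qb_{(q)}=0$; all $\nu_q$ are nonzero. Put
$\xi_q=\sum_{q'>q}\nu_{q'}X_{q'}$ and $\beta_q=\nabla_y\xi_q$. Then
$\beta_0=\beta_k=0$ and $\nu_qb_{(q)}=\beta_{q-1}-\beta_q$, so
$\beta_1,\ldots,\beta_r$ is a basis of $\R^r$. Suppose that $A$ in
\eqref{Eq:Gradient} is replaced by
\[
A^*:=\kappa\sum_{q=1}^r\xi_q\beta_q,
\]
with $\kappa>0$ independent of $\epsilon$. Expanding in the basis $\beta_q$, we
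find that the gradient then vanishes if and only if
\[
f_q/\nu_q=\kappa\,\xi_q+f_{q+1}/\nu_{q+1},\qquad q=1,\ldots,r .
\]
The right-hand side is $\mathcal{O}(\theta_{(q+1)})=o(\theta_{(q)})$. After
scaling, the system therefore reads
\begin{equation}\label{Eq:Zigzag}
\tilde g_q(v_q)+o(1)=0,\qquad q=1,\ldots,r,
\end{equation}
with error terms that are continuous in $v$ and uniformly small.

Fix $v_k=i+s/C_{(k)}+1/2$ for any $i\in\{1,\ldots,m_{(k)}\}$. For each $q\le r$,
choose one of the $2m_{(q)}-1$ intervals and restrict $v_q$ to its closed middle
half. For small $\epsilon$, the $q$-th function in \eqref{Eq:Zigzag} is positive
on one of the two facets of this rectangle on which $v_q$ is extreme, and
negative on the other. By the Poincar\'e--Miranda theorem~\cite{Kul}, continuous
functions with this property have a common zero in the rectangle.

At this zero each $v_q$ is bounded away from the break points, so $|L|\ne w$ for
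all terms. The sign vector identifies $i$ and the chosen intervals. We thus
obtain
\begin{equation}\label{Eq:PerSite}
m_{(k)}\prod_{q\le r}\big(2m_{(q)}-1\big)
\end{equation}
points with distinct sign vectors. They become witnesses once $A$ has been
replaced by $A^*$.

\paragraph{Step 4 -- switching between the sites}
Number the sites $l=1,\ldots,R$ in order of increasing $t$. Let $\Delta_0=0$, and
let $\Delta_l$ be the affine map $A^*-A$ of site $l$ with $\kappa=\kappa_l$. Its
Jacobian in $y$ is
\[
H_l=\kappa_l\sum_{q\le r}\beta_q\beta_q^T-I-\sum_jn_jb_jb_j^T,\qquad H_0:=0.
\]
The matrices $\sum_q\beta_q\beta_q^T$ are positive definite and belong to a finite
set that does not depend on $\epsilon$, and the $n_j$ are bounded by $m$. We can
therefore choose $\kappa_1<\cdots<\kappa_R$ in advance, growing so quickly that
each $H_l-H_{l-1}$ is positive definite, regardless of $\epsilon$ and of the order
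of the sites. We then fix $\epsilon$ small enough for Steps 2 and 3.

Completing the square gives affine functions $\rho_{l,1},\ldots,\rho_{l,r}$ of
$(t,y)$ such that
\[
\Delta_l-\Delta_{l-1}=\nabla_y\sum_{q\le r}\rho_{l,q}^2 .
\]
Choose a time $t_l>0$ before box $l$ and after all earlier boxes. For each $l$
and $q$, add the two terms determined by
\[
L-w=\Lambda(t-t_l)\pm\rho_{l,q}(t,y),
\]
with $L$ the linear part and $-w$ the constant part. For large $\Lambda$ we have
$w>0$ and $L>0$ on all boxes. Moreover, $L<w$ on the boxes before $l$, and $L>w$
on box $l$ and all later ones. Near the earlier boxes the two terms contribute
nothing to $\Psi$. Near the others they contribute exactly
$\Lambda^2(t-t_l)^2+\rho_{l,q}^2$.

On box $l$, the new terms therefore add
$\sum_{l'\le l}(\Delta_{l'}-\Delta_{l'-1})=\Delta_l$ to the gradient. This replaces
$A$ by $A^*$, as required. The new terms that are positive on box $l$ are exactly
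those with index $l'\le l$. The sign vectors of all witnesses are thus nonzero,
and those from different sites are distinct.

\paragraph{Step 5 -- counting}
Fix levels $j_1<\cdots<j_k$. There are $C_{(k)}$ choices for $s$, and then
$C_{(q)}-2s\ge(1-4/K)\,C_{(q)}$ choices for each $s_q$ with $q\le r$. Summing
\eqref{Eq:PerSite} over all sites gives at least
\[
\binom Kk\,m\,\big((1-4/K)(2m-C_1)\big)^r
\]
sign vectors, using $Km+2rR$ terms. Given a large $n$, take the largest multiple
$m$ of $C_1$ with $Km+2rR\le n$, and pad the instance with terms that have $L=0$.
For fixed $K$ we have $m/n\to1/K$ as $n\to\infty$, so the ratio of this count to
$2^r\binom nk$ tends to
\[
\frac{k!}{K^k}\binom Kk\,(1-4/K)^r .
\]
This limit is arbitrarily close to one for large $K$, which proves the
lemma.\qed

\end{document}
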